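# A uniform length bound for a safeguarded proximal memory gradient algorithm with definable non-convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Chouzenoux, Pesquet and Repetti for the proximal Majorize-Minimize (MM) memory gradient algorithm states that the iterates have finite length. It requires bounded level sets, a Lipschitz gradient, a convex proximal term and a Łojasiewicz inequality. We bound this length uniformly, without bounded level sets. Consider a least-squares term plus half-quadratic penalties of affine residuals, minimized over a polyhedron, with a potential that is definable in an o-minimal structure and possibly non-convex. Under a stepsize bound and a sufficient decrease safeguard on the subspace step, the length of the trajectory is at most a constant times the largest initial residual or constraint slack. The constant depends on the matrices, on the shape of the potential and, polynomially, on the inverse of the safeguard margin. It does not depend on the data, the starting point, the regularization weights or the scale parameters. A more general version, whose bound also involves the initial objective gap, allows non-convex proximal terms such as the $\ell_0$ penalty. A non-uniform version under Łojasiewicz inequalities contains the original theorem, read with the decrease property on which it relies.

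## Outline

1. Context
2. Minimization of $F+\Psi_0$
3. Convergence results
4. Application to image restoration
5. Conclusion

## 1. Context

### Penalized optimization problem

Let $y$ be a noisy measurement, through a matrix $H$, of an image with $N$ pixels. We estimate the image by minimizing $G=F+\Psi_0$, where

$$
\begin{aligned}
F(x)&=\Phi(Hx-y)+\sum_{s\in\mathcal S_1}\psi_s(\|V_sx-c_s\|),\\
\Psi_0(x)&=\Theta(Wx)+\iota_{\mathcal P}(x)+\sum_{s\in\mathcal S_2}\psi_s(\|V_sx-c_s\|).
\end{aligned}\tag{1}
$$

The sets $\mathcal S_1$ and $\mathcal S_2$ partition $\mathcal S=\{1,\dots,S\}$, and the matrices $V_s$ are nonzero. The function $\iota_{\mathcal P}$ is the indicator of the polyhedron
$$\mathcal P=\{x\in\mathbb R^N: a_i^\top x\le b_i,\ 1\le i\le m\}.$$
Any term may be absent. If $\Phi$ or $\Theta$ is absent, its matrix is taken to be zero. The choice $W=\mathrm{Id}$ allows a general $\Psi_0$, and an elastic net term $\|V_0x\|^2$ counts as one of the potentials.

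### Examples of regularization functions

Typically $\psi_s(t)=\lambda_s\psi(t/\delta_s)$, with a weight $\lambda_s\ge0$ and a scale $\delta_s>0$.

- In $F$, one may use the $\ell_2$-$\ell_1$ potential $\sqrt{1+t^2}-1$, or the $\ell_2$-$\ell_0$ potentials $t^2/(2+t^2)$, $1-e^{-t^2/2}$ and $\min(t^2/2,1)$.
- In $\Psi_0$, one may use $t^p$ with $p>0$, $\log(1+t)$, $\min(t,1)$ or the $\ell_0$ penalty.

With bounded potentials, a non-injective $H$ and no constraint, the level sets of $G$ can be unbounded. An elastic net term makes them bounded, but their diameter can then blow up as its weight tends to zero. Thus the decrease of $G$ alone does not tell how far an algorithm travels.

### Earlier work

Our starting point is Theorem 2 of [Chouzenoux12]. It asserts finite length and convergence to a critical point for the proximal MM memory gradient algorithm, under the hypotheses recalled in the abstract and with stepsizes bounded away from zero. It gives no bound on the length.

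Convergence theorems of Kurdyka-Łojasiewicz type generally take boundedness of the iterates as an input [Attouch13]. For MM methods it is obtained from coercivity in [Chouzenoux13, Chouzenoux14] and in the recent Bregman framework [Adly26].

Length bounds for definable functions [Kurdyka98] and definable families [DAcunto21] concern gradient curves that stay in a given bounded set. Josz [Josz23] dispenses with coercivity for the gradient method, provided that the continuous trajectories are known to be bounded. His stepsize threshold and length bound depend on the function and on the set of starting points.

Bounds that do not come from level sets are known for least squares and for projections. Weighted least-squares solutions are bounded independently of the weights [Stewart89, Todd90]. Relaxed projections onto finitely many affine subspaces or polyhedra have bounded orbits [Meshulam96, Bauschke25], and for linear subspaces these orbits have finite length [Gunturk19]. These results use the exact form of the update, which is not available for an inexact subspace step.

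### Contribution

For definable criteria (1) that satisfy Assumptions ①–④ below, and for iterations with safeguard margin $\varepsilon$, we prove that
$$
\sum_{k\ge0}\|x_{k+1}-x_k\|\le\varepsilon^{-C}\Delta .
$$
Here $\Delta$ is the initial scale defined in (5), and $C$ is the same for a whole definable family of problems with fixed matrices. The level sets may be unbounded, $F$ may be nondifferentiable, $\Psi_0$ may be non-convex, and the stepsizes may vanish. To our knowledge, such a bound is new even for the forward-backward algorithm.

## 2. Minimization of $F+\Psi_0$

### Quadratic tangent majorant function

We assume the following throughout.

① $\Phi$ is bounded below and has an $L_\Phi$-Lipschitz gradient. $\Theta$ is proper, lower semicontinuous and bounded below.

② Each $\psi_s:[0,+\infty)\to[0,+\infty)$ is nondecreasing, and locally Lipschitz on $(0,+\infty)$. At each $t>0$ it has a right derivative $\dot\psi_s(t)$, and
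$$\psi_s(t')\le\psi_s(t)+\dot\psi_s(t)(t'-t)+o(|t'-t|)\quad\text{as }t'\to t.$$

③ For $s\in\mathcal S_1$, the function $\psi_s(\sqrt{\cdot})$ is concave and Lipschitz on $[0,+\infty)$.

Assumption ② allows concave kinks, and it allows a jump at $0$ when $s\in\mathcal S_2$. All the examples of Section 1 satisfy the assumptions that concern them.

For $s\in\mathcal S_1$, the function $\omega_s(t)=\dot\psi_s(t)/t$ is bounded and nonincreasing. We extend it to $0$ by its limit. Fix $\mu\ge L_\Phi$ and set
$$
\begin{aligned}
g(x)&=H^\top\nabla\Phi(Hx-y)+\sum_{s\in\mathcal S_1}\omega_s(\|V_sx-c_s\|)\,V_s^\top(V_sx-c_s),\\
A(x)&=\mu H^\top H+\sum_{s\in\mathcal S_1}\omega_s(\|V_sx-c_s\|)\,V_s^\top V_s .
\end{aligned}
$$
Let $\nu>0$ satisfy $A(x)\preceq\nu\,\mathrm{Id}$ for every $x$.

**Lemma 1** (see [Allain06]). *For all $x,x'\in\mathbb R^N$,*
$$F(x')\le Q(x',x):=F(x)+g(x)^\top(x'-x)+\tfrac12(x'-x)^\top A(x)(x'-x).$$

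*Proof.* Apply the descent lemma to $\Phi$. For $s\in\mathcal S_1$, concavity gives $\psi_s(t')\le\psi_s(t)+\frac12\omega_s(t)(t'^2-t^2)$. Take $t=\|V_sx-c_s\|$ and $t'=\|V_sx'-c_s\|$, expand and sum. ∎

In particular, $g(x)$ is a Fréchet supergradient of $F$ at $x$. It equals $\nabla F(x)$ whenever this gradient exists.

### Proposed algorithm

Fix $J\ge1$, a margin $\varepsilon\in(0,1/2]$ and $x_0\in\operatorname{dom}G$. Choose parameters such that
$$0<\gamma_k\le(1-\varepsilon)/\nu,\qquad \eta_k\ge J\varepsilon/\gamma_k.\tag{2}$$

**Safeguarded proximal MM memory gradient algorithm.** For $k\ge0$:

1. Choose $\bar x_k\in\operatorname{prox}_{\gamma_k\Psi_0}(x_k-\gamma_kg(x_k))$ and set $\bar x_k^0=\bar x_k$.
2. Set $D_k=[\bar x_k-x_k\quad x_k-x_{k-1}]$, keeping only the first column if $k=0$.
3. For $j=0,\dots,J-1$, choose $\bar x_k^{j+1}\in\bar x_k+\operatorname{Ran}D_k$ such that
$$Q(\bar x_k^{j+1},\bar x_k^j)+\Psi_0(\bar x_k^{j+1})+\frac{\eta_k}{2}\|\bar x_k^{j+1}-\bar x_k^j\|^2\le G(\bar x_k^j).$$
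4. Set $x_{k+1}=\bar x_k^J$.

The proximal set in Step 1 is nonempty, because $\Psi_0$ is proper, lower semicontinuous and bounded below. Step 3 can be carried out by minimizing its left-hand side. This amounts to replacing $A$ by $A+\eta_k\mathrm{Id}$ in the majorant, and it leaves the criterion unchanged. If $\Psi_0$ is convex and $A(\cdot)\succeq\eta_k\mathrm{Id}$, the exact undamped step already passes the test.

The analysis uses only the following properties.

**Definition.** A sequence $(x_k,\bar x_k)_{k\ge0}$ with $x_0\in\operatorname{dom}G$ is *$\varepsilon$-admissible* if, for some stepsizes $\gamma_k\in(0,(1-\varepsilon)/\nu]$ and every $k$,
$$\bar x_k\in\operatorname{prox}_{\gamma_k\Psi_0}(x_k-\gamma_kg(x_k)),\tag{3}$$
$$G(x_{k+1})+\frac{\varepsilon}{2\gamma_k}\|x_{k+1}-\bar x_k\|^2\le G(\bar x_k).\tag{4}$$

By Lemma 1, (2) and the Cauchy-Schwarz inequality, the algorithm generates an $\varepsilon$-admissible sequence. The same holds for any other choice of $D_k$, and for the forward-backward algorithm $x_{k+1}=\bar x_k$.

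## 3. Convergence results

### Assumptions

Let $\mathcal L=\{x:G(x)\le G(x_0)\}$.

④ The vectors $Hx$ and $Wx$ remain bounded as $x$ ranges over $\mathcal L$.

This holds whenever $\Phi$ and $\Theta$ are coercive or absent, whatever the kernels of the matrices. An *initial scale* is any $\Delta>0$ such that, for all $s$, all $i$ and all $x\in\mathcal L$,
$$
\begin{gathered}
\|V_sx_0-c_s\|\le\Delta,\qquad b_i-a_i^\top x_0\le\Delta,\qquad G(x_0)-\inf G\le\nu\Delta^2,\\
\|H(x-x_0)\|\le\Delta,\qquad\|W(x-x_0)\|\le\Delta .
\end{gathered}\tag{5}
$$

For $I\subset\mathcal S$, let $F_I$, $g_I$, $\Psi_I$ and $G_I$ be obtained from $F$, $g$, $\Psi_0$ and $G$ by deleting the potentials with $s\notin I$. We write $\hat\partial$, $\partial$ and $\partial_C$ for the Fréchet, limiting and Clarke subdifferentials. We need **one** of the next two assumptions.

⑤ The functions $\Phi$, $\Theta$ and $\psi_s$ belong to a fixed family indexed by finitely many real parameters. They are definable in an o-minimal structure on the real field, jointly in their argument and these parameters.

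⑤′ $\mathcal S_2=\emptyset$ and $\Theta$ is convex. Let $\mathcal S_\infty$ be the set of $s$ for which $V_s\mathcal L$ is unbounded. For $s\in\mathcal S_\infty$, the function $\dot\psi_s$ is monotone near $+\infty$. For every $I\supset\mathcal S\setminus\mathcal S_\infty$, the function $F_I$ has a Lipschitz gradient and $G_I$ satisfies the Łojasiewicz inequality.

The Łojasiewicz inequality is understood as in [Chouzenoux12]. Given $\tilde x\in\operatorname{dom}G_I$ and a bounded neighborhood of $\tilde x$, there are $\kappa,\zeta>0$ and $\theta\in(0,1)$ such that
$$\|w\|\ge\kappa|G_I(x)-G_I(\tilde x)|^\theta$$
for all $x$ in this neighborhood with $|G_I(x)-G_I(\tilde x)|<\zeta$ and all $w\in\partial G_I(x)$.

The potentials of Section 1, with $(\lambda_s,\delta_s)$ as parameters, are definable in the real exponential field, which is o-minimal [Wilkie96]. We use three standard facts about o-minimal structures [Dries98].

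- Sets and functions described by first-order formulas in definable data are definable.
- A definable family of nonempty sets has a definable selection.
- For a definable family of real functions of one variable, there is an integer $C$ such that the domain of each member splits into at most $C$ points and open intervals, with the member $C^1$ and monotone on each interval.

### Notation and descent properties

Fix an $\varepsilon$-admissible sequence and an initial scale $\Delta$. After a translation, $x_0=0$. Dividing $G$ by $\nu$ and multiplying $\gamma_k$ by $\nu$ leaves the iterates unchanged, so we may also take $\nu=1$. Under ⑤, these operations only add parameters to the family. Set
$$R=2\Delta/\sqrt\varepsilon .$$

Under ⑤′, we first enlarge $\Delta$ so that $\|V_sx-c_s\|\le\Delta$ on $\mathcal L$ for $s\notin\mathcal S_\infty$, and so that $\dot\psi_s$ is monotone on $(\Delta,+\infty)$ for $s\in\mathcal S_\infty$.

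The letter $C$ denotes a constant that may change from line to line. **Under ⑤ it depends only on $H$, $W$, $(V_s)$, $(a_i)$ and the definable family.** Under ⑤′ it may depend on the whole problem and on $R$.

For $E\subset\{1,\dots,m\}$, let $U_E$ be the matrix obtained by stacking $H$, $W$ and the rows $a_i^\top$ with $i\in E$. Let $\Pi_{I,E}$ be the orthogonal projector onto the span of the rows of $U_E$ and of the $V_s$ with $s\in I$. There are finitely many pairs $(I,E)$, so some $h\ge1$ depending only on the matrices satisfies
$$\|\Pi_{I,E}x\|\le h\max\Big(\|U_Ex\|,\ \max_{s\in I}\|V_sx\|\Big)\quad\text{for all }I,E,x.\tag{6}$$
Put $\beta=\max_s\|V_s\|$. Maxima over the empty set are zero.

If $E$ is the set of constraints active at $\bar x\in\operatorname{dom}\Psi_I$, then
$$\hat\partial\Psi_I(\bar x)\subset\operatorname{Ran}\Pi_{I,E},\qquad g_I(x)\in\operatorname{Ran}\Pi_{I,E}\ \text{ for all }x.\tag{7}$$
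Indeed, for $d\in\operatorname{Ker}\Pi_{I,E}$ we have $\Psi_I(\bar x+\tau d)=\Psi_I(\bar x)$ when $|\tau|$ is small. The second assertion follows from the formula for $g_I$.

Finally, define
$$
\begin{gathered}
\sigma_k=\|\bar x_k-x_k\|+\|x_{k+1}-\bar x_k\|,\qquad f_k=\sigma_k/\gamma_k,\qquad v_k=(x_k-\bar x_k)/\gamma_k,\\
\ell_k=F(x_k)+g(x_k)^\top(\bar x_k-x_k)+\Psi_0(\bar x_k),\\
r_{s,k}=\begin{cases}V_sx_k-c_s&\text{if }s\in\mathcal S_1,\\ V_s\bar x_k-c_s&\text{if }s\in\mathcal S_2,\end{cases}\qquad t_{s,k}=\|r_{s,k}\|.
\end{gathered}
$$
Note that $\|v_k\|\le f_k$ and $\sigma_k\le f_k$.

**Lemma 2.** *Under ①–④, all $x_k$ and $\bar x_k$ lie in $\mathcal L$, and*
$$\sigma_k^2\le f_k\sigma_k\le\min(f_k,R)^2.\tag{8}$$
*For $k\le l$,*
$$\frac\varepsilon4\sum_{j=k}^lf_j\sigma_j\le\ell_k-\ell_l+f_k\sigma_k+f_l\sigma_l.\tag{9}$$
*If $I$ contains every $s$ with $t_{s,k}=0$, there is $\xi\in\hat\partial\Psi_I(\bar x_k)$ such that*
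$$v_k=g_I(x_k)+\xi+\sum_{s\notin I}\dot\psi_s(t_{s,k})\,V_s^\top\frac{r_{s,k}}{t_{s,k}}.\tag{10}$$

*Proof.* Lemma 1 and (3) give
$$G(\bar x_k)\le\ell_k+\tfrac12\|\bar x_k-x_k\|^2,\qquad \ell_k+\tfrac1{2\gamma_k}\|\bar x_k-x_k\|^2\le G(x_k).$$
Since $1/\gamma_k-1\ge\varepsilon/\gamma_k$, combining these with (4) yields $G(x_{k+1})\le G(\bar x_k)\le G(x_k)$ and
$$G(x_k)-G(x_{k+1})\ge\frac{\varepsilon}{2\gamma_k}\big(\|\bar x_k-x_k\|^2+\|x_{k+1}-\bar x_k\|^2\big)\ge\frac\varepsilon4f_k\sigma_k .$$
The left-hand side is at most $\Delta^2=\varepsilon R^2/4$, which proves (8).

For $k<l$,
$$\frac\varepsilon4\sum_{k<j<l}f_j\sigma_j\le G(x_{k+1})-G(x_l)\le\ell_k+\tfrac12\sigma_k^2-\ell_l .$$
Adding the two end terms gives (9). The case $k=l$ is immediate.

The optimality condition for (3) is $v_k-g(x_k)\in\hat\partial\Psi_0(\bar x_k)$. By ②, the term of index $s\in\mathcal S_2\setminus I$ in (10) is a Fréchet supergradient of $\psi_s(\|V_s\cdot-c_s\|)$ at $\bar x_k$. Subtracting these terms leaves a Fréchet subgradient of $\Psi_I$, which proves (10). ∎

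### Terms with large residuals

The next lemma shows that terms with large residuals cannot cancel in (10). It is a variant of the weight-independent bounds of [Stewart89, Todd90]. Splitting the indices at a gap between scales is an idea familiar from layered least squares [Vavasis96].

**Lemma 3.** *There is $K\ge1$, depending only on the matrices, with the following property. Let $\rho>0$, and let $x$, $E$ and $(r_s)_{s\in\mathcal S}$ satisfy*
$$\|U_Ex\|\le\rho,\qquad\|V_sx-r_s\|\le\rho\quad(s\in\mathcal S).$$
*Put $t_s=\|r_s\|$ and $I(\tau)=\{s:t_s\le\tau\}$. Suppose that*
$$v=v^\circ+\sum_{s\notin I(\rho)}w_sV_s^\top\frac{r_s}{t_s},\qquad v^\circ\in\operatorname{Ran}\Pi_{I(\rho),E},\quad w_s\ge0 .$$
*Then $w_s\le K\|v\|$ whenever $t_s>K\rho$.*

*Proof.* Write $\Pi(\tau)=\Pi_{I(\tau),E}$ and $\Gamma=2(1+2h\beta)$. By (6), $\|\Pi(\tau)x\|\le2h\tau$ for $\tau\ge\rho$.

Fix $s$ with $t:=t_s>\Gamma^{S+1}\rho$. One of the $S+1$ intervals $(t\Gamma^{-j},t\Gamma^{1-j}]$, $1\le j\le S+1$, contains none of the numbers $t_{s'}$. Let $\tau\in(\rho,t)$ be its left endpoint, and set
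$$d=\Pi(t)x-\Pi(\tau)x .$$
The two projectors have nested ranges. Hence $\|d\|\le2ht$ and $d$ is orthogonal to $\operatorname{Ran}\Pi(\tau)$. In particular $d^\top v^\circ=0$, and $V_{s'}d=0$ when $t_{s'}\le\tau$.

If $\tau<t_{s'}\le t$, then $t_{s'}>\Gamma\tau$ and $V_{s'}\Pi(t)x=V_{s'}x$. Thus
$$\|V_{s'}d-r_{s'}\|\le\rho+2h\beta\tau\le t_{s'}/2,$$
and so $r_{s'}^\top V_{s'}d\ge t_{s'}^2/2$. Taking the inner product of $v$ with $d$ and dropping nonnegative terms gives
$$\frac{w_st}{2}\le2ht\Big(\|v\|+\beta\sum_{s':\,t_{s'}>t}w_{s'}\Big).$$

Apply this inequality to the indices with $t_s>\Gamma^{S+1}\rho$, in decreasing order of $t_s$. Each index multiplies the running sum $\|v\|+\beta\sum w_{s'}$ by at most $1+4h\beta\le\Gamma$. Hence $w_s\le4h\Gamma^S\|v\|$, and $K=4h\Gamma^{S+1}$ has the required property. ∎

From now on,
$$\rho=(m+2+\beta)R,\qquad M=K\rho .$$

### Terms with small residuals

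Let $\mathcal Z_{I,E}$ be the set of triples $z=(x,\bar x,\xi)$ such that $E$ is the active set at $\bar x$ and
$$x,\bar x\in\mathcal L,\qquad\|\bar x-x\|\le R,\qquad\|V_s\bar x\|\le2M\ \ (s\in I),\qquad\xi\in\hat\partial\Psi_I(\bar x).$$
On this set, define a model value and a stationarity defect by
$$\ell(z)=F_I(x)+g_I(x)^\top(\bar x-x)+\Psi_I(\bar x),\qquad\chi(z)=\|\bar x-x\|+\|g_I(x)+\xi\| .$$
Under ⑤′, only sets $I\supset\mathcal S\setminus\mathcal S_\infty$ are considered.

The definable case of the next lemma follows the talweg method of [Kurdyka98, DAcunto21]. It is applied to a model value in place of the criterion, in the spirit of [Bolte16, Liu19].

**Lemma 4.** *Assume ①–④, and ⑤ or ⑤′. Each $\mathcal Z_{I,E}$ can be partitioned into at most $C$ parts with the following property. There is a nondecreasing function $\varpi:(0,+\infty)\to[0,+\infty)$ such that*
$$\int_0^{+\infty}\frac{\varpi(f)}{f^2}\,df\le CR,$$
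*and $|\ell(z)-\ell(z')|\le\varpi(f)$ whenever $z,z'$ lie in the same part and $\chi(z),\chi(z')\le f$.*

*Proof.* It suffices to treat one pair $(I,E)$, since the resulting functions $\varpi$ can be added. Write $\mathcal Z=\mathcal Z_{I,E}$ and $\Pi=\Pi_{I,E}$. For $z\in\mathcal Z$ we have $\|H\bar x\|\le R$, $\|W\bar x\|\le R$ and $a_i^\top\bar x=b_i\in[0,R]$ for $i\in E$. By (6),
$$\|\Pi\bar x\|\le CR.\tag{11}$$

*Case ⑤.* From $A(x)\preceq\mathrm{Id}$ we get $L_\Phi\|H\|^2\le1$, and $\omega_s(\|V_sx-c_s\|)\|V_s\|^2\le1$ for $s\in\mathcal S_1$. On $\mathcal Z$ we also have $\|Hx\|\le R$ and $\|V_sx-c_s\|\le CR$ for $s\in I$. Therefore
$$\|g_I(x)-H^\top\nabla\Phi(-y)\|\le CR\quad\text{on }\mathcal Z.\tag{12}$$

Let $\Lambda=\ell(\mathcal Z)$, and for $u\in\Lambda$ let
$$p(u)=\inf\{\chi(z):z\in\mathcal Z,\ \ell(z)=u\}.$$
For $\tau>0$, select $z(u)=(x(u),\bar x(u),\xi(u))\in\mathcal Z$ with $\ell(z(u))=u$ and $\chi(z(u))\le p(u)+\tau$. The selection can be made definable jointly in $u$, $\tau$, $R$ and all the parameters of the problem.

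Up to finitely many points, $\Lambda$ is thus a union of at most $C$ open intervals on each of which:

- the maps $x$, $\bar x$, $g_I(x)$, $F_I(x)$ and $\Psi_I(\bar x)$ are $C^1$ functions of $u$;
- every coordinate of $g_I(x)$ and of $\Pi\bar x$ is monotone.

Since $g_I(x)$ is a Fréchet supergradient and $\xi$ is a Fréchet subgradient, testing increments of $u$ of both signs gives
$$(F_I(x))'=g_I(x)^\top x',\qquad(\Psi_I(\bar x))'=\xi^\top\bar x'.$$
Differentiate the identity $\ell(z(u))=u$ and use (7):
$$1=(\bar x-x)^\top(g_I(x))'+(g_I(x)+\xi)^\top\Pi\bar x'\le(p(u)+\tau)\big(\|(g_I(x))'\|+\|\Pi\bar x'\|\big).$$
By monotonicity of the coordinates, (11) and (12), the last factor has integral at most $CR$ over $\Lambda$. Letting $\tau\downarrow0$, we obtain
$$\int_\Lambda\frac{du}{p(u)}\le CR .$$

Split $\Lambda$ into at most $C$ points and intervals on which $p$ is monotone. Partition $\mathcal Z$ by their preimages under $\ell$. If $z,z'$ lie in the same part and have defects at most $f$, then $p\le f$ between $\ell(z)$ and $\ell(z')$. We may therefore take for $\varpi(f)$ the Lebesgue measure of $\{u\in\Lambda:p(u)\le f\}$. Tonelli's theorem gives $\int_0^{+\infty}\varpi(f)f^{-2}df=\int_\Lambda du/p(u)$.

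*Case ⑤′.* Here $\Psi_I=\Psi_0$ is convex and $g_I=\nabla F_I$. By Hoffman's bound [Hoffman52], the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints, where the constant depends only on the constraint matrix. Since $0\in\mathcal P$, (11) provides, for each $z\in\mathcal Z$, a point $\hat x\in\mathcal P$ with $\Pi\hat x=\Pi\bar x$ and $\|\hat x\|\le C$.

The function $F_I$ is invariant under translations by $\operatorname{Ker}\Pi$, and $\Psi_0(\hat x)=\Psi_0(\bar x)$. By (7), $\xi^\top\hat x=\xi^\top\bar x$, so $\xi\in\partial\Psi_0(\hat x)$. Consequently $w=\nabla F_I(\bar x)+\xi$ satisfies
$$w\in\partial G_I(\hat x),\qquad\|w\|\le C\chi(z),\qquad|\ell(z)-G_I(\hat x)|\le C\min(\chi(z),R)^2.\tag{13}$$
All these points $\hat x$ lie in a compact set $\mathcal K=\{x:\|x\|\le C,\ G_I(x)\le G(x_0)\}$, on which $G_I$ is bounded.

Suppose that $\hat x_n\to\hat x_\infty$ in $\mathcal K$, and that some $w_n\in\partial G_I(\hat x_n)$ tend to $0$. Convexity and lower semicontinuity of $\Psi_0$ then give $0\in\partial G_I(\hat x_\infty)$ and $G_I(\hat x_n)\to G_I(\hat x_\infty)$. If all $w_n$ are zero, the Łojasiewicz inequality at $\hat x_\infty$ forces $G_I(\hat x_n)=G_I(\hat x_\infty)$ for large $n$. Hence $G_I$ has finitely many critical values on $\mathcal K$. Let $\Sigma$ be a nonempty finite set containing them.

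There are $\kappa>0$ and $\theta\in[1/2,1)$ such that
$$\|w\|\ge\kappa\operatorname{dist}(G_I(\hat x),\Sigma)^\theta\qquad(\hat x\in\mathcal K,\ w\in\partial G_I(\hat x)).$$
Near a critical value this follows from the Łojasiewicz inequality. Elsewhere $\|w\|$ is bounded away from zero, by the preceding paragraph.

Partition $\mathcal Z$ according to an element of $\Sigma$ nearest to $G_I(\hat x)$. By (13), we may take $\varpi(f)=C\min(f^{1/\theta},1)$. The required integral is finite because $\theta<1$. ∎

### A summation lemma

Lemma 4 cannot be applied to the terms with large residuals, because their range is not known in advance. The next lemma bounds their contribution in terms of the distance already travelled, and then concludes by a discrete Gronwall argument.

**Lemma 5.** *Let $B\ge2$ and $R>0$. Let $(\sigma_k)$ and $(f_k)$ be nonnegative sequences with $f_k>0$ whenever $\sigma_k>0$, and put $R_k=R+\sum_{j<k}\sigma_j$. Let $\Omega\ge0$ be nondecreasing, with $\int_0^{+\infty}\Omega(f)f^{-2}df\le BR$.*

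*Suppose that the indices with $\sigma_k>0$ are divided into at most $q$ classes. Each class carries at most $S$ monotone functions $\varphi_s:T_s\to[0,+\infty)$, defined on intervals $T_s\subset(0,+\infty)$, and points $t_{s,k}\in T_s$ for its indices $k$. Suppose that*
$$t_{s,k}\le BR_k,\qquad\varphi_s(t_{s,k})\le f_k,\tag{14}$$
*and that, for $k\le l$ in the same class and $f\ge\max(f_k,f_l)$,*
$$\sum_{j=k}^lf_j\sigma_j\le B\Big(\sum_s\int_{t_{s,l}}^{t_{s,k}}\varphi_s+\Omega(f)\Big),\tag{15}$$
*where the integrals are oriented. Then $\sum_{k\ge0}\sigma_k\le B^{22q(S+1)}R$.*

*Proof.* Fix $n$ and consider only indices up to $n$. For $f\in\mathcal F=\{B^i:i\in\mathbb Z\}$, say that $j$ lies in *band $f$* if $f/B<f_j\le f$. By the length of a set of indices we mean the sum of the corresponding $\sigma_j$.

Fix a nonempty class. Let $k^*$ be an index of this class at which $f_k$ is smallest, and write $f^*=f_{k^*}$. Define
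$$Y_s(f,t)=\frac1f\int_{T_s\cap(0,t]}\varphi_s\,\mathbf 1_{\{\varphi_s\le f\}} .$$
Summing a geometric series under the integral, and using $\int_f^{Bf}u^{-2}du\ge1/(2f)$, we get
$$\sum_{f\in\mathcal F}Y_s(f,t)\le2t,\qquad\sum_{f\in\mathcal F}\frac{\Omega(f)}f\le2BR.\tag{16}$$
If $k,l$ belong to the class and $f_k,f_l\le f$, then $\varphi_s\le f$ between $t_{s,k}$ and $t_{s,l}$, by (14) and monotonicity. Hence
$$\frac1f\int_{t_{s,l}}^{t_{s,k}}\varphi_s\le Y_s(f,BR_k).\tag{17}$$

We shall bound lengths by *charges* of the form $\alpha R_e$, where $\alpha\ge0$ is the *coefficient* and the index $e$ is the *date*. A charge is only used for indices $j\ge e$.

*Step 1: indices $j\ge k^*$ in the class.* For each band containing such an index, apply (15) between $k^*$ and the last one. By (17), the length of these indices in band $f$ is at most
$$B^2\Big(\sum_sY_s(f,BR_{k^*})+\frac{\Omega(f)}f\Big).$$
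By (16), the sum over all bands is at most $2(S+1)B^3R_{k^*}$. This is one charge, with date $k^*$.

*Step 2: indices $j<k^*$ in the class.* Let $\mathcal F'$ be the finite set of bands containing such indices. For $f\in\mathcal F'$, let $k(f)$ be the first index of the class with $f_k\le f$. Then $f\ge f^*$, and $k(f)$ is a nonincreasing function of $f$.

Apply (15) between $k(f)$ and $k^*$. The length of the indices under consideration in band $f$ is at most
$$B^2\Big(\sum_sX_s(f)+\frac{\Omega(f)}f\Big),\qquad X_s(f)=\frac1f\max\Big(0,\int_{t_{s,k^*}}^{t_{s,k(f)}}\varphi_s\Big).$$
By (16), the terms in $\Omega$ are covered by one charge $2B^3R_0$, with date $0$. We now cover the terms $B^2X_s(f)$ for a fixed $s$.

Suppose first that $\varphi_s$ is nonincreasing. Then $\varphi_s\le f^*$ to the right of $t_{s,k^*}$, so
$$B^2X_s(f)\le B^3\frac{f^*}{f}R_{k(f)} .$$
These are charges with dates $k(f)$. In increasing order of $f$, their coefficients are bounded by $B^3,B^2,B,1,B^{-1},\dots$. Call this a *geometric family* of charges.

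Suppose now that $\varphi_s$ is nondecreasing. Call $f\in\mathcal F'$ *high* if $\varphi_s\le f$ on $T_s\cap(0,BR_{k(f)}]$, and *low* otherwise.

- If there are high values, let $f^+$ be the smallest. For high $f$ we have $R_{k(f)}\le R_{k(f^+)}$, so $\varphi_s\le f^+$ on $T_s\cap(0,BR_{k(f)}]$. Thus $B^2X_s(f)\le B^3(f^+/f)R_{k(f)}$, which again gives a geometric family.
- If there are low values, let $f^-$ be the largest. Then $\varphi_s$ exceeds $f^-$ somewhere in $T_s\cap(0,BR_{k(f^-)}]$. For low $f$, the set $\{\varphi_s\le f\}$ is therefore contained in $(0,BR_{k(f^-)}]$, and (17) gives $X_s(f)\le Y_s(f,BR_{k(f^-)})$. By (16), all low terms together are covered by the single charge $2B^3R_{k(f^-)}$. Its date satisfies $k(f^-)\le k(f)$ for every low $f$, as required.

*Step 3: summation.* Collect the charges of all classes. By the rule on dates, for every $i\le n$,
$$R_{i+1}\le R+\sum_{\text{charges with }e\le i}\alpha R_e .$$
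Induction on $i$ gives $R_{n+1}\le R\prod(1+\alpha)$, where the product is over all charges.

Each class contributes one coefficient $2(S+1)B^3$, at most $S+1$ coefficients $2B^3$, and at most $S$ geometric families. Since $B\ge2$,
$$1+2B^3\le B^5,\qquad1+2(S+1)B^3\le B^{5(S+1)},\qquad\prod_{i\ge0}(1+B^{3-i})\le44B^6\le B^{12}.$$
Thus $R_{n+1}\le B^{22q(S+1)}R$ for every $n$. ∎

### Main result

**Theorem.** *Assume ①–④, and let $(x_k,\bar x_k)_{k\ge0}$ be $\varepsilon$-admissible for some $\varepsilon\in(0,1/2]$.*

*(i) Under ⑤, there is a constant $C$, depending only on $H$, $W$, $(V_s)$, $(a_i)$ and the definable family, such that every initial scale $\Delta$ satisfies*
$$\sum_{k=0}^{+\infty}\big(\|\bar x_k-x_k\|+\|x_{k+1}-\bar x_k\|\big)\le\varepsilon^{-C}\Delta.\tag{18}$$

*(ii) Under ⑤′, the series in (18) is finite.*

*(iii) In both cases, $(x_k)$ and $(\bar x_k)$ have finite length and converge to the same point $\tilde x$. Suppose also that either $\limsup_k\gamma_k>0$, or $\sum_k\gamma_k=+\infty$ and $\Psi_0$ is continuous on its domain. Then*
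$$0\in\partial_CF(\tilde x)+\partial\Psi_0(\tilde x).$$
*When $F$ is $C^1$, this reads $0\in\partial G(\tilde x)$.*

*Proof.* We check the hypotheses of Lemma 5, with the normalization made above. Let $E_k$ be the active set at $\bar x_k$, and let $I_k=\{s:t_{s,k}\le M\}$. Under ⑤′, $I_k$ contains $\mathcal S\setminus\mathcal S_\infty$.

By (5) and (8),
$$\|U_{E_k}\bar x_k\|\le\rho,\qquad\|V_s\bar x_k-r_{s,k}\|\le(1+\beta)R\le\rho .$$
Write (10) with $I=\{s:t_{s,k}\le\rho\}$. In view of (7), Lemma 3 applies at $x=\bar x_k$ and gives
$$\dot\psi_s(t_{s,k})\le K\|v_k\|\le Kf_k\qquad(s\notin I_k).\tag{19}$$

Now write (10) with $I=I_k$, and call $\xi_k$ the resulting subgradient. The triple $z_k=(x_k,\bar x_k,\xi_k)$ belongs to $\mathcal Z_{I_k,E_k}$. By (19),
$$\chi(z_k)\le Cf_k,\qquad\Big|\ell_k-\ell(z_k)-\sum_{s\notin I_k}\psi_s(t_{s,k})\Big|\le Cf_k\sigma_k.\tag{20}$$
For the second estimate, note that the expression between bars equals $(g(x_k)-g_{I_k}(x_k))^\top(\bar x_k-x_k)$.

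Under ⑤, split $(0,+\infty)$, for each $s$, into at most $C$ intervals (possibly points) on which $\dot\psi_s$ is monotone. Under ⑤′, use the single interval $(\Delta,+\infty)$ for $s\in\mathcal S_\infty$. Put two indices in the same class when they have:

- the same pair $(I_k,E_k)$;
- triples $z_k$ in the same part of the partition of Lemma 4;
- for every $s\notin I_k$, values $t_{s,k}$ in the same monotonicity interval $T_s$.

There are at most $C$ classes. Let $k\le l$ be in the same class, and let $f\ge\max(f_k,f_l)$. Combining (8), (9), (20) and Lemma 4, we obtain
$$\frac\varepsilon4\sum_{j=k}^lf_j\sigma_j\le\sum_{s\notin I_k}\big(\psi_s(t_{s,k})-\psi_s(t_{s,l})\big)+\Omega(f),$$
where
$$\Omega(f)=\varpi(Cf)+C\min(f,R)^2,\qquad\int_0^{+\infty}\frac{\Omega(f)}{f^2}\,df\le CR .$$

Take $\varphi_s=\dot\psi_s/K$ on $T_s$. By ②, $\psi_s$ is locally absolutely continuous on $(0,+\infty)$, so each difference above equals $K\int_{t_{s,l}}^{t_{s,k}}\varphi_s$. Moreover $\|x_k\|\le R_k$ and $\|\bar x_k\|\le R_k$, so $t_{s,k}\le(1+\beta)R_k$. Together with (19), this shows that Lemma 5 applies with $B=C/\varepsilon$. Therefore
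$$\sum_{k\ge0}\sigma_k\le(C/\varepsilon)^C\,\frac{2\Delta}{\sqrt\varepsilon}.$$
Since $\varepsilon\le1/2$, enlarging $C$ proves (i) and (ii).

Finite length and the existence of a common limit follow from the triangle inequality. The limit lies in the closed set $\mathcal L$.

Since $\sum_k\gamma_k\|v_k\|<+\infty$, either condition in (iii) provides a subsequence along which $v_k\to0$. Under the first condition, we choose it with $\gamma_k$ bounded away from zero. As $g$ is locally bounded, we may also assume that $g(x_k)\to\tilde g$. Fréchet supergradients of the locally Lipschitz function $F$ belong to $\partial_CF$, whose graph is closed. Hence $\tilde g\in\partial_CF(\tilde x)$.

Along this subsequence, $\Psi_0(\bar x_k)\to\Psi_0(\tilde x)$. Under the second condition this holds by continuity. Under the first, it follows from lower semicontinuity and from the following consequence of (3):
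$$\Psi_0(\bar x_k)\le\Psi_0(\tilde x)+g(x_k)^\top(\tilde x-\bar x_k)+\frac{\|\tilde x-x_k\|^2}{2\gamma_k}.$$
Passing to the limit in $v_k-g(x_k)\in\hat\partial\Psi_0(\bar x_k)$ gives $-\tilde g\in\partial\Psi_0(\tilde x)$. ∎

**Relation with [Chouzenoux12].** In that setting, take $W=\mathrm{Id}$, $\Theta=\Psi_0$, $m=0$ and $\mathcal S_2=\emptyset$. Start from $x_1$ if $x_0\notin\operatorname{dom}G$. The set $\mathcal L$ is bounded, so ④ holds and $\mathcal S_\infty=\emptyset$. Assumption ⑤′ then reduces to the convexity, Lipschitz and Łojasiewicz hypotheses made there.

Lemma 3 of [Chouzenoux12] asserts that each inner step decreases $G$ by at least a fixed positive multiple of its squared length. Together with the stepsize bounds, this makes the sequence $\varepsilon$-admissible for some $\varepsilon$. Thus parts (ii) and (iii) contain Theorem 2 of that work whenever this decrease property holds. Example 1 below shows that the property cannot be omitted.

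## 4. Application to image restoration

### A bound independent of weights and scales

Let $\psi:[0,+\infty)\to[0,+\infty)$ be definable and nondecreasing, with $\psi(\sqrt\cdot)$ concave and Lipschitz. Let $H\ne0$, and consider
$$G(x)=\frac12\|Hx-y\|^2+\sum_{s=1}^S\lambda_s\,\psi\Big(\frac{\|V_sx-c_s\|}{\delta_s}\Big)+\iota_{\mathcal P}(x),\qquad\Psi_0=\iota_{\mathcal P}.\tag{21}$$
This covers the three potentials tested in [Chouzenoux12]. One of them is the truncated quadratic, which lies outside the convergence theorem of that work and was handled there by combinatorial methods.

**Corollary.** *There is a constant $C$, depending only on $H$, $(V_s)$, $(a_i)$ and $\psi$, with the following property. For all $\lambda_s\ge0$, $\delta_s>0$, $y$, $(c_s)$, $(b_i)$, $x_0\in\mathcal P$ and $\varepsilon\in(0,1/2]$, every $\varepsilon$-admissible sequence for (21) satisfies*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le\varepsilon^{-C}\Delta_0,\qquad\min_{k<n}\frac{\|\bar x_k-x_k\|}{\gamma_k}\le\frac{\varepsilon^{-C}\Delta_0}{\sum_{k<n}\gamma_k}\quad(n\ge1),$$
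*where*
$$\Delta_0=\max\Big(\|Hx_0-y\|,\ \max_s\|V_sx_0-c_s\|,\ \max_i(b_i-a_i^\top x_0)\Big).$$

*Proof.* Treat the data term as one more potential, equal to $t^2/2$. Then $\Phi$ and $\Theta$ are absent, and ①–⑤ hold.

For each potential, let $\underline t_s=\min_x\|V_sx-c_s\|$. This minimum is attained, so $\omega_s(\underline t_s)\|V_s\|^2\le\nu$. By monotonicity and concavity,
$$G(x_0)-\inf G\le\sum_s\big(\psi_s(t_{s,0})-\psi_s(\underline t_s)\big)\le\frac12\sum_s\omega_s(\underline t_s)\,t_{s,0}^2\le C\nu\Delta_0^2 .$$
Hence every $\Delta>C\Delta_0$ is an initial scale, and both estimates follow from (18). ∎

For example, take $x_0=0$, $c_s=0$, and either $\mathcal P=\mathbb R^N$ or $\mathcal P=[0,+\infty)^N$. The whole trajectory then has length at most $\varepsilon^{-C}\|y\|$, whatever the kernel of $H$, the weights and the scales.

This uniformity holds at a fixed margin $\varepsilon$, which in (2) means a damping $\eta_k$ proportional to $1/\gamma_k$. If instead $\gamma_k=1/(2\nu)$ and $\eta_k=\eta$ is fixed, one may take $\varepsilon=\min(1/2,\eta/(2J\nu))$. The bound then grows polynomially in $J\nu/\eta$.

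### Role of the hypotheses

**Example 1 (a safeguard is needed).** Let $N=2$, $H=[1\ \ 0]$, $y=0$, $\Phi(u)=u^2/2$ and $\Psi_0=\iota_{[-1,1]^2}$, with no potentials. Take $\mu=\nu=2$, $\gamma_k=1/4$ and $J=1$. Run the algorithm from $x_0=(1,2)$, with exact subspace minimization and $\eta_k=0$.

The first iteration gives $\bar x_0=(3/4,1)$ and $x_1=(3/8,-1/2)$. The sequence
$$x_k=\big((3/8)^k,\ (-1)^k/2\big),\qquad k\ge1,$$
is a valid continuation. Indeed, each $D_k$ with $k\ge1$ is invertible, and the minimizers of $Q(\cdot,\bar x_k)+\Psi_0$ form the segment $\{(3/8)^{k+1}\}\times[-1,1]$. This sequence does not converge. So a bounded domain does not replace (4) when $A$ is singular.

**Example 2 (the polyhedron cannot be a general convex set).** Take $F(u,w)=w^2$ on the closed convex semialgebraic set $\{(u,w):u>0,\ uw\ge1\}$. There is no minimizer. The projected gradient iteration with a constant stepsize therefore has no fixed point, and its trajectories have infinite length.

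**Example 3 (the exponent must grow with $N$).** Let $G(x)=\frac12\sum_{i=1}^N\lambda_i(x^{(i)})^2$ with $1=\lambda_1\ge\lambda_i>0$. Take $\nu=1$, $\gamma_k=1/2$ and $x_0=(1,0,\dots,0)$, so that $\Delta=1$ is an initial scale. We construct an $\varepsilon$-admissible sequence in stages $i=1,\dots,N-1$.

During stage $i$, let $\bar u$ be the $i$th coordinate after the gradient step. Decrease it further by $d=\lambda_i\bar u/2$, and increase coordinate $i+1$ by $d/\sqrt{2\varepsilon}$.

Suppose first that $\lambda_{i+1}=0$. This move decreases $G$ by at least $3d^2/2$, whereas (4) requires at most $d^2$. Also, $d$ is at least one third of the total decrease of coordinate $i$ during the iteration, and this coordinate tends to zero. After finitely many iterations, coordinate $i+1$ therefore exceeds $1/(5\sqrt\varepsilon)$ times the value of coordinate $i$ at the start of the stage.

By continuity, admissibility and this last inequality persist for a small $\lambda_{i+1}>0$, whose choice does not affect the earlier stages. After the last stage, continue with $x_{k+1}=\bar x_k$. The resulting sequence has length at least $(25\varepsilon)^{-(N-1)/2}$. For general admissible sequences, the exponent in (18) is thus at least $(N-1)/2$ for this family.

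## 5. Conclusion

For the definable restoration model (21), the safeguarded proximal MM memory gradient algorithm travels a distance at most proportional to the largest initial residual or slack. At a fixed margin, the ratio is independent of the data, the weights and the scales, and no coercivity is needed. Under ①–⑤, the same argument covers the general model (1) with the initial scale (5).

The constant $C$ is not explicit. It depends on the dimension and may be very large. Two questions are left for future work:

- explicit constants for finite-difference operators;
- the best dependence on $\varepsilon$ when the memory gradient subspace problem is solved exactly.
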